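# Network-constrained averaging with noisy links: near-optimal time on every graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ nodes of a known connected graph hold values in $[0,1]$, and every node must learn their average to mean-squared error $\delta\le10^{-4}$. Each link is a Gaussian channel with an expected-power constraint and capacity $C$, and local computation is free. Let $D_k$ be the least $h$ such that any two nodes are joined by $k$ edge-disjoint paths of length at most $h$, and put $Q=\min_k\{D_k+\log(1/\delta)/(kC)\}$. We prove that every algorithm needs at least $Q/40$ rounds. We construct a deterministic algorithm that converges almost surely to the exact average and needs $O(Q(1+\log(2\Delta)/C))$ rounds, where $\Delta$ is the maximum degree. The optimal time is therefore $\Theta(Q)$ on every graph once the signal-to-noise ratio is at least $\Delta$. At any signal-to-noise ratio of at least one, the algorithm takes $O(D+\log(1/\delta))$ rounds on every graph of diameter $D$. At such ratios it is also within a factor $O(\log\log(1/\delta))$ of optimal whenever $D\ge\log n$, and within a constant factor on cycles, grids and regular random geometric graphs. The earlier bounds of Noorshams and Wainwright covered these three families and grew polynomially in $1/\delta$.

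## I. Introduction

In network-constrained averaging, each node of a graph holds a number, and all nodes must compute the mean by exchanging messages with their neighbors. The task is a basic step in distributed estimation and optimization, and it has been studied extensively for perfect links (e.g., [2]). When links add noise, damped linear updates still reach agreement, but on a random value [3], [4].

Noorshams and Wainwright [1] asked how the time to reach a given accuracy scales with the network when each link adds Gaussian noise of variance $\sigma^2$. On the cycle and the grid, their algorithm reaches mean-squared error $O(\sigma^2\delta)$ in
$$O\Big(D\,\max\Big\{\frac1\delta\log\frac1\delta,\ \frac{\mathrm{MSE}(0)}{\sigma^2\delta^2}\Big\}\Big)$$
rounds, where $D$ is the diameter. On random geometric graphs it loses further logarithmic factors in $n$. For fixed $\delta$ this scaling is optimal or nearly so. We ask for the optimal time as a joint function of the graph and the accuracy, on an arbitrary graph.

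Coding is known to improve the dependence on $\delta$. Carli et al. [5] obtained times polylogarithmic in $1/\delta$ on erasure networks. Rajagopalan and Schulman [6] simulate any noiseless protocol with a slowdown logarithmic in the maximum degree. Applied to bit-serial addition on a spanning tree, their theorem already gives order $D+\log(1/\delta)$ on bounded-degree graphs at a fixed signal-to-noise ratio, and we do not claim that special case as new. Its failure probability is exponential in the running time, so it cannot certify error $\delta$ in the $o(\log(1/\delta))$ rounds that well-connected graphs allow. Lower bounds in terms of cuts and of the diameter are due to Ayaso et al. [7] and to Xu and Raginsky [8].

The closest results for individual graphs concern noiseless links. Chattopadhyay et al. [9] determined the round complexity of functions such as set disjointness up to polylogarithmic factors, using packings of shallow trees; see also [11]. Emdin et al. [10] determined the exact time to broadcast packets of at least $\log_2n$ bits, using linear network coding. Zhou and Sun [12] bounded the asymptotic rate at which all nodes can compute finite-field sums.

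Our main contribution is an algorithm for noisy links whose time on every graph is close to the quantity $Q$ of the abstract, together with a lower bound of order $Q$. The algorithm runs a contracting linear iteration over many short paths at once. Each link carries a lattice code whose decoding error is bounded in terms of that link's noise alone. Halfway through, all decoders stop revising their past decisions. A link that has failed then acts as a single constant error, which an outer code removes. As a result, the failure probability is exponentially small in the running time *multiplied by the number of paths*.

Several ingredients are borrowed:

- the two-phase layout from [1] and shrinking quantizers from [13];
- tree codes from [14], [15], and their random time-invariant linear form from [16];
- transfer matrices and random coefficients from [17], [18];
- the reversal of a multicast code to compute a sum from the theory of sum-networks (see [19]);
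- network error correction from [20] and sparse systems of disjoint paths from [21].

The lower bound adapts the time-dependent cuts of [9], [10], [22], [23] to Gaussian links.

Section II sets up the problem, and Section III states the results and describes the algorithm. Sections IV and V prove the upper and lower bounds. Section VI lists what remains open.

**Notation.** Logarithms are natural, and $c_0$ is a universal constant that may change from line to line. For a matrix $M$, $\|M\|_\infty$ is the largest absolute row sum, $|M|$ is the entrywise absolute value, and $M[\mathcal A,\mathcal B]$ is the submatrix with rows $\mathcal A$ and columns $\mathcal B$. We write $\langle y\rangle$ for the distance from $y$ to the nearest integer.

## II. Background and problem set-up

### A. Network-constrained averaging

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, known to all of them. Node $v$ holds $\theta_v(0)\in[0,1]$, and $\bar\theta$ denotes the mean of these values. Any other known interval reduces to this one by rescaling.

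Each edge gives two directed *arcs*. In every round, each arc carries one real number $X$, computed from what its sender knows. The receiver gets $X$ plus independent $N(0,\sigma^2)$ noise. We require $\mathbb E X^2\le P$ for every arc, every round and every data vector. The paper [1] states no power constraint, but without one the noise could be made negligible by amplification. Write
$$\rho=P/\sigma^2,\qquad C=\tfrac12\log(1+\rho),\qquad L=\log(1/\delta).$$

Node $v$ holds an estimate $\theta_v(t)$ after round $t$. We measure the error at the worst node and for the worst data:
$$\mathrm{MSE}(t)=\sup_{\theta(0)\in[0,1]^n}\ \max_{v\in V}\ \mathbb E\big(\theta_v(t)-\bar\theta\big)^2 .$$
This dominates the node-averaged error used in [1]. For a given algorithm, $T_G(\delta)$ is the first round from which $\mathrm{MSE}(t)\le\delta$ always holds. Its infimum over all algorithms is $T_G^*(\delta)$.

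### B. Graph topologies

Let $\Delta$ be the maximum degree. The *$k$-wide diameter* $D_k$ is the least $h$ such that any two nodes are joined by $k$ edge-disjoint paths, each of length at most $h$. It is infinite if no such $h$ exists. Thus $D_1=D$, the sequence $D_k$ is nondecreasing, and $D_k=\infty$ for $k>\Delta$. Define
$$Q=\min_{k\ge1}\Big\{D_k+\frac{L}{kC}\Big\}.$$

The cycle has $D=\Theta(n)$, and the square grid has $D=\Theta(\sqrt n)$. A random geometric graph (RGG) places $n$ uniform points in the unit square and joins those within a given radius. Following [1], we call it *regular* if the square splits into $p\times p$ cells, with $p=\Theta(\sqrt{n/\log n})$, such that:

- every cell holds $\Theta(\log n)$ nodes, and at least two;
- the radius is $\Theta(1/p)$, and nodes in the same or side-adjacent cells are neighbors.

For radius $c\sqrt{\log n/n}$ with $c$ a large constant, this holds with high probability by the Chernoff bound. A regular RGG has $D=\Theta(p)$ and $\Delta=\Theta(\log n)$. Constants in statements about RGGs may depend on those in this definition.

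## III. Algorithm and its properties

### A. Theoretical guarantees

**Theorem 1.** *For every connected graph and all $P,\sigma^2>0$, there is a deterministic algorithm, not depending on $\delta$, with the following properties.*

*(a) For all data and every node $v$, $\theta_v(t)\to\bar\theta$ almost surely.*

*(b) For every $\delta\le10^{-4}$:*

*(i) we have*
$$T_G(\delta)\le c_0\Big(D+\frac{D+L}{C}\Big);$$

*(ii) for every $k\ge1$,*
$$T_G(\delta)\le c_0\Big(D_k+\frac{L}{kC}+\frac{D_k\log(2k)+\log n}{C}\Big);$$

*(iii) if $G$ is a regular RGG,*
$$T_G(\delta)=O\Big(D+\frac DC+\frac{L}{C\log n}\Big).$$

**Remarks.** Part (a) identifies the limit as the true mean, whereas the limit in [1] has a random offset. Bound (i) makes the costs of distance and accuracy additive, with no further dependence on $n$ or the degrees. Bounds (ii) and (iii) show that parallel paths divide the cost of accuracy. For example, take a regular RGG with $\rho=1$. Then $O(D)$ rounds give error $e^{-D\log n}$, while the bound of [1] exceeds $D$ by a factor of at least $\log^2n$ even for constant error. These gains have a price. The algorithm of [1] is linear and cheap, while ours uses the whole graph and decodes by exhaustive search.

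### B. Optimality of the results

**Theorem 2.** *Let $G$ be connected and $\delta\le10^{-4}$. If an algorithm, possibly using shared randomness, has $\mathrm{MSE}(T)\le\delta$, then $T\ge Q/40$.*

**Corollary 3.** *Let $G$ be connected and $\delta\le10^{-4}$.*

*(a) We have*
$$\frac Q{40}\le T_G^*(\delta)\le c_0\Big(1+\frac{\log(2\Delta)}C\Big)Q .$$
*In particular, if $\rho\ge\Delta$, then $T_G^*(\delta)=\Theta(Q)$ with universal constants.*

*(b) If $\rho\ge1$ and $D\ge\log n$, then $T_G^*(\delta)\le c_0\,Q\log\log(1/\delta)$.*

*(c) If $\rho\ge1$, then*
$$T^*_{\rm cyc}=\Theta\Big(n+\frac LC\Big),\qquad T^*_{\rm grid}=\Theta\Big(\sqrt n+\frac LC\Big),\qquad T^*_{\rm RGG}=\Theta\Big(\sqrt{\frac n{\log n}}+\frac{L}{C\log n}\Big),$$
*where the RGG is regular. For $n$ above a constant and $\delta$ below a constant, the same orders hold for the node-averaged error.*

The algorithm of Theorem 1 attains all of these upper bounds.

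### C. Description of algorithm

The building block is a *run*, which approximately solves a linear system over the network. Fix
$$q=3(1+\rho)^{1/3},\qquad R=\lceil 2\cdot10^6q^3/\rho\rceil .$$
A run is specified by a set $\mathcal W$ of arcs, called *wires*, a matrix $M\in\mathbb R^{\mathcal W\times\mathcal W}$, an input $s\in\mathbb R^{\mathcal W}$, and an integer $N\ge1$. It is *admissible* if:

- $M_{ef}\ne0$ only when $f$ ends where $e$ begins;
- $s_e$ is known to the sender of $e$;
- $\|M\|_\infty\le1/(2q)$ and $\|s\|_\infty\le1$.

A run has $2N$ steps of $2R$ rounds each.

#### 1) Outer phase

At step $j$, the sender of each wire $e$ computes the entry $x_e(j)$ of
$$x(j)=s+M\hat x(j-1),\qquad \hat x(0)=0. \tag{1}$$
The inner phase then gives the receiver of $e$ an estimate $\hat x_e(j)$ of this entry.

#### 2) Inner phase

We drop the index $e$. For a real sequence $g_0,g_1,\dots$, write $(g*a)_i=\sum_{i'=1}^i g_{i-i'}a_{i'}$. All wires use one sequence $g$ with the property
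$$\sum_{i=1}^l\big(\omega_i^2+\langle(g*\omega)_i\rangle^2\big)\ge\frac l{400}\qquad\text{for all }l\ge1\text{ and all }\omega\in\mathbb Z^l\text{ with }\omega_1\ne0. \tag{2}$$
Section IV-C shows that such a sequence exists.

*Step 1, quantizing.* Starting from $\tilde x(0)=0$, the sender lets $a_j$ be an integer nearest to $q^j(x(j)-\tilde x(j-1))$. It sets $\tilde x(j)=\tilde x(j-1)+q^{-j}a_j$, so that $|\tilde x(j)-x(j)|\le q^{-j}/2$.

*Step 2, transmitting.* The sender transmits $a_j$ and the fractional part of $(g*a)_j$. Each is scaled by $\sqrt P/(4q)$ and repeated $R$ times. After averaging and rescaling, the receiver has
$$y_j=a_j+z_j,\qquad y_j'\equiv(g*a)_j+z_j'\pmod 1 .$$
The variables $z_j,z_j'$ are independent $N(0,\nu)$, with $\nu=16q^2/(R\rho)\le10^{-5}/q$.

*Step 3, decoding.* For $j\le N$, the receiver finds $\hat a\in\mathbb Z^j$ minimizing
$$\sum_{i\le j}\big((y_i-\hat a_i)^2+\langle y_i'-(g*\hat a)_i\rangle^2\big),$$
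and sets $\hat x(j)=\sum_{i\le j}q^{-i}\hat a_i$. For $j>N$ it stops revising, and sets $\hat x(j)=\hat x(j-1)+q^{-j}y_j$.

#### 3) Assembling the runs

Section IV-B builds two kinds of *procedures* from runs. The tree procedure uses one spanning tree, and the routing procedure uses many paths. Each takes a target error $e^{-L}$ with $L\ge1$, and has a fixed duration.

The algorithm works in epochs of $1,2,4,\dots$ rounds. In each epoch it executes, on the original data, a procedure that fits and has the largest integer value of $L$. It stays idle if none fits. Each node's estimate is its most recent output.

## IV. Proof of Theorem 1

### A. Setting up the proof

Since $C\le\rho/2$ and $\log q\ge\frac23(1+C)$, we have
$$R\le c_0\Big(1+\frac1C\Big),\qquad \frac R{\log q}\le\frac{c_0}C. \tag{3}$$

A *$(k,h,b)$-routing* consists of a root $r$ and, for each $v\ne r$, a family of $k$ arc-disjoint simple directed paths from $r$ to $v$ of total length at most $kh$. We require that each arc be immediately preceded, over all these paths, by at most $b$ distinct arcs, where $b\ge1$. Paths to different nodes may overlap freely. Note that $k<n$ and $h\ge1$.

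### B. Main steps

The proof rests on three lemmas, proved in the following subsections.

**Lemma 4.** *An admissible run has the following properties.*

*(a) It satisfies the power constraint.*

*(b) With $x^*=(I-M)^{-1}s$, every wire satisfies $\mathbb E(\hat x_e(N)-x_e^*)^2\le25q^{-2N}$.*

*(c) Let $q^N\ge n^4$, and let $1\le\kappa\le n$ be an integer. With probability at least $1-2q^{-N\kappa/2}$, there is a vector $\eta$ with fewer than $\kappa$ nonzero entries such that*
$$\big\|\hat x(2N)-(I-M)^{-1}(s+\eta)\big\|_\infty\le6q^{-N/2}.$$

**Lemma 5.** *Let $\mathcal W$ be the set of arcs used by a $(k,h,b)$-routing. Put $m=\lceil k/2\rceil$ and $\Gamma=4n^9(20qb)^{2h}$. There are matrices $M\in\mathbb R^{\mathcal W\times\mathcal W}$, $J\in\mathbb R^{\mathcal W\times m}$ and $K_v\in\mathbb R^{m\times\mathcal W}$, for $v\ne r$, such that*
$$K_v(I-M)^{-1}J=I_m\qquad\text{for all }v\ne r .$$
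*Here $\|M\|_\infty\le1/(4q)$, and $M_{ef}\ne0$ only when $f$ ends where $e$ begins. The matrix $J$ is supported on wires leaving $r$, the matrix $K_v$ is supported on wires entering $v$, and their entries are at most $\Gamma$ in absolute value.*

**Lemma 6.** *(a) If $D_k<\infty$, then $G$ has a $(k,D_k,k)$-routing. (b) A regular RGG has a $(k,2p,2)$-routing with $k=\Theta(\log n)$.*

#### 1) The tree procedure

Take a shortest-path tree with root $r$ and height $h\le D$, and put $\alpha=1/(2q)$. Node $v$ has depth $h_v$, and its subtree has $n_v$ nodes with mean value $\bar\theta_v$. For $v\ne r$, let $v{\uparrow}$ be the wire from $v$ to its parent, and $v{\downarrow}$ the reverse wire. Define $M$ and $s$ through the fixed-point equations
$$x_{v\uparrow}=\alpha^{h-h_v}\frac{\theta_v(0)}{n_v}+\alpha\sum_{u\text{ child of }v}\frac{n_u}{n_v}\,x_{u\uparrow},$$
$$x_{v\downarrow}=\alpha^{h}\frac{\theta_r(0)}{n}+\alpha\sum_{u\text{ child of }r}\frac{n_u}{n}\,x_{u\uparrow}\quad(h_v=1),\qquad x_{v\downarrow}=\alpha\,x_{\mathrm{parent}(v)\downarrow}\quad(h_v>1).$$
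This run is admissible. By induction, $x^*_{v\uparrow}=\alpha^{h-h_v}\bar\theta_v$ and $x^*_{v\downarrow}=\alpha^{h+h_v-1}\bar\theta$.

Node $v\ne r$ outputs $\alpha^{1-h-h_v}\hat x_{v\downarrow}(N)$. The root outputs $\theta_r(0)/n+\alpha^{1-h}\sum_u(n_u/n)\hat x_{u\uparrow}(N)$, summed over its children. Since $\alpha^{-2D}\le q^{4D}$, Lemma 4(b) bounds every root-mean-square error by $5q^{4D-N}$. So $N=4D+\lceil(L/2+\log5)/\log q\rceil$ gives mean-squared error at most $e^{-L}$. By (3), the duration $4NR$ is at most
$$c_0\Big(D+\frac{D+L}C\Big). \tag{4}$$

#### 2) The routing procedure

Fix a $(k,h,b)$-routing and the matrices of Lemma 5. Put $F=(I-M)^{-1}$, $H_v=K_vF$ for $v\ne r$, and $H_r=J^TF^T$. Set
$$B=\lceil e^{L/m}\rceil+1,\qquad \varepsilon=(6n^3B)^{-2},\qquad \Lambda=2n^4B\Gamma,\qquad \kappa=\lceil m/4\rceil .$$
Let $N$ be the least integer with $q^{N/2}\ge(2n)^{13}B^4\Gamma^2$.

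*Digits.* Node $v$ writes $\lfloor(B^m-1)\theta_v(0)\rfloor$ in base $B$, obtaining a vector $d_v$ of $m$ digits. The sum $d=\sum_vd_v$ lies in $\mathcal D=\{0,\dots,nB\}^m$. It determines $\bar\theta$ to within $1/(B^m-1)\le e^{-L}$.

*The outer code.* There is an $m\times m$ matrix $A$, with entries at most $2n$ in absolute value, such that
$$\operatorname{dist}\big(A(d'-d''),\,\mathcal S\big)\ge\varepsilon \tag{5}$$
for all distinct $d',d''\in\mathcal D$, every node $v$, and every span $\mathcal S$ of at most $m/2$ columns of $H_v$.

To see this, give $A$ independent standard Gaussian entries. Then $A(d'-d'')$ is an isotropic Gaussian vector with coordinate variance at least one, and $\mathcal S$ has codimension at least $m/2$. So each instance of (5) fails with probability at most $\varepsilon^{m/2}$. There are at most $(3nB)^m$ differences, $n$ nodes, and $n^m$ sets of columns, since $|\mathcal W|<n^2$. The total failure probability is at most $(3n^3B)^m\varepsilon^{m/2}\le1/2$. By Chebyshev's inequality, the bound on the entries fails with probability at most $1/4$. Hence $A$ exists.

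Consequently, suppose that node $v$ knows a vector
$$Ad+H_v\eta'+\text{error},\qquad \eta'\text{ having fewer than }\kappa\text{ nonzero entries},\quad\|\text{error}\|_2<\varepsilon/2. \tag{6}$$
Then it can find $d$. Indeed, $2(\kappa-1)<m/2$, so two different candidates would violate (5). A node that finds no candidate uses $0$.

*Gathering.* The first run uses the reversed wires, indexed by the original ones. Put
$$w=\sum_{i\ge0}(2q|M|^T)^i\mathbf 1,\qquad W=\operatorname{diag}(w).$$
The column sums of $2q|M|^T$ are at most $1/2$. Hence $w\ge\mathbf1$, $\|w\|_1\le2n^2$, and $2q|M|^Tw\le w$. The last inequality says that $\|W^{-1}M^TW\|_\infty\le1/(2q)$.

Run with the matrix $W^{-1}M^TW$ and the input
$$s=\Lambda^{-1}W^{-1}\sum_{v\ne r}K_v^TAd_v .$$
The term for $v$ is supported on reversed wires leaving $v$. Since $\|Ad'\|_\infty\le2n^3B$ for all $d'\in\mathcal D$, we have $\|s\|_\infty\le1$, and the run is admissible.

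The root computes $Ad_r+\Lambda J^TW\hat x(2N)$. We have $(I-W^{-1}M^TW)^{-1}=W^{-1}F^TW$ and $J^TF^TK_v^T=I_m$. So on the event of Lemma 4(c), this vector equals $Ad+H_r(\Lambda W\eta)$, up to an error of norm at most
$$\sqrt m\,\Lambda\Gamma\cdot2n^2\cdot6q^{-N/2}\le24n^7B\Gamma^2q^{-N/2}<\varepsilon/2 .$$
This has the form (6), so the root finds $d$.

*Broadcasting.* Let $\hat d\in\mathcal D$ be the vector found by the root. The second run uses the original wires, the matrix $M$, and the input $JA\hat d/\Lambda$. It is admissible for every value of $\hat d$, and its noise is independent of $\hat d$.

Node $v$ computes $\Lambda K_v\hat x(2N)$. On the event of Lemma 4(c), this equals $A\hat d+H_v(\Lambda\eta)$, up to an error obeying the same bound. So $v$ finds $\hat d$. Every node outputs the corresponding estimate of $\bar\theta$, clipped to $[0,1]$.

*Accuracy and duration.* The two runs fail with total probability at most
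$$4q^{-N\kappa/2}\le4(2^{13}B^4)^{-\kappa}\le B^{-m}/2\le e^{-L}/2 .$$
The mean-squared error is therefore at most $e^{-2L}+e^{-L}/2\le e^{-L}$. By its definition,
$$N\le c_0\Big(h+\frac{L/k+h\log(2b)+\log n}{\log q}\Big).$$
By (3), the duration $8NR$ is at most
$$c_0\Big(h+\frac L{kC}+\frac{h\log(2b)+\log n}C\Big). \tag{7}$$

#### 3) Proof of part (b)

Suppose that a procedure with target $e^{-\lceil L\rceil}$ lasts $T_0$ rounds. It fits in an epoch that ends by round $4T_0$, and in all later epochs. Hence $T_G(\delta)\le4T_0$. Bound (i) now follows from (4). Bounds (ii) and (iii) follow from (7) and Lemma 6, using $\log n=O(p)$ for (iii).

### C. Proof of Lemma 4

*Existence of $g$.* Let the $g_i$ be independent and uniform on $[0,1)$. Fix $\omega\in\mathbb Z^l$ with $\omega_1\ne0$. The number $(g*\omega)_i$ equals $g_{i-1}\omega_1$ plus a function of $g_0,\dots,g_{i-2}$. So these $l$ numbers are independent and uniform modulo one.

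Let $\mathrm{wt}(\omega)$ be the left side of (2). Summing over all such $\omega$ gives
$$\sum_\omega\mathbb E\,e^{-400\,\mathrm{wt}(\omega)}\le\Big(\sqrt{\pi/400}\ \sum_{a\in\mathbb Z}e^{-400a^2}\Big)^l\le10^{-l}.$$
By Markov's inequality, (2) fails with probability at most $\sum_{l\ge1}(e/10)^l<1$.

*Errors on one wire.* Put $\zeta(j)=\hat x(j)-\tilde x(j)$ and $\xi(j)=\hat x(j)-x(j)$, so that $|\xi(j)|\le|\zeta(j)|+q^{-j}/2$. Fix $j\le N$, and define
$$S_l=\sum_{i=j-l+1}^j(z_i^2+z_i'^2),\qquad Z(j)^2=\sum_{l=1}^jq^{2l}S_l\,\mathbf 1\{S_l\ge l/1600\}.$$
The variable $Z(j)$ depends only on the noise of this wire.

Suppose that $\hat a\ne a$, and let their first difference be at position $j-l+1$. Let $\omega$ consist of the last $l$ entries of $\hat a-a$. The first $j-l$ terms of the decoding objective are the same for $\hat a$ and $a$. The remaining terms sum to at most $S_l$ for $a$, and hence also for $\hat a$. The triangle inequality gives $\mathrm{wt}(\omega)\le4S_l$. Thus $\|\omega\|_2^2\le4S_l$, and $S_l\ge l/1600$ by (2). By Cauchy–Schwarz,
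$$\zeta(j)^2\le\frac{4S_l\,q^{-2(j-l)}}{q^2-1}\le S_l\,q^{-2(j-l)} .$$
Whatever symbols were sent, we therefore have
$$|\zeta(j)|\le q^{-j}Z(j),\qquad \zeta(j)^2\le\sum_{i\le j}(z_i^2+z_i'^2)\qquad(j\le N). \tag{8}$$

Next, $S_l\mathbf 1\{S_l\ge l/1600\}\le8\nu\exp\big(S_l/(4\nu)-l/(12800\nu)\big)$, and $\mathbb Ee^{S_l/(4\nu)}=2^l$. Since $\nu\le10^{-5}/q$ and $q\ge3$,
$$\mathbb EZ(j)^2\le8\nu\sum_{l\ge1}(2q^2e^{-7q})^l\le1. \tag{9}$$
For $j>N$, the decoder gives $\zeta(j)-\zeta(j-1)=q^{-j}z_j$. Together with (8) and (9), this shows that $\|\zeta(j)-\zeta(j-1)\|_{L^2}\le2q^{1-j}$ for all $j\ge1$.

*Part (a).* Let $\mu_j=\max_e\|a_{e,j}\|_{L^2}$. Since $x(1)=s$, we have $\mu_1\le q+1/2$. For $j\ge2$, the quantizer gives $|a_j|\le q^j|x(j)-x(j-1)|+q$ on each wire. By (1), as vectors,
$$x(j)-x(j-1)=M\big(q^{1-j}a_{j-1}+\zeta(j-1)-\zeta(j-2)\big).$$
Minkowski's inequality yields $\mu_j\le\mu_{j-1}/2+2q$, so $\mu_j\le4q$ for all $j$. The fractional parts are at most one. After scaling by $\sqrt P/(4q)$, every transmission has second moment at most $P$.

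*Part (b).* By (1),
$$\hat x(j)-x^*=M(\hat x(j-1)-x^*)+\xi(j).$$
We have $\|x^*\|_\infty\le6/5$, and $\|\xi_e(j)\|_{L^2}\le\frac32q^{-j}$ for $j\le N$. Hence
$$\|\hat x_e(N)-x_e^*\|_{L^2}\le\tfrac65(2q)^{-N}+\tfrac32\sum_{j=1}^N(2q)^{j-N}q^{-j}\le5q^{-N}.$$

*Part (c).* Put $\chi=q^{N/2}\ge n^2$. Call a wire $e$ *bad* if $Z_e(N)>\chi$. These events are independent across wires, and each has probability at most $\chi^{-2}$ by (9). The probability that at least $\kappa$ wires are bad is at most $(n^2\chi^{-2})^\kappa\le\chi^{-\kappa}$.

The run has fewer than $4Nn^2\le4\chi^3$ noise variables $z,z'$. The probability that one of them exceeds $\chi$ in absolute value is at most
$$8\chi^3e^{-\chi^2/(2\nu)}\le e^{-\chi^2}\le\chi^{-\kappa}.$$
Assume that neither of these two events occurs.

Set $\eta_e=\zeta_e(N)$ on bad wires and $\eta_e=0$ on the others, and let $x^\eta=(I-M)^{-1}(s+\eta)$. For $j>N$,
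$$|\xi_e(j)-\eta_e|\le|\zeta_e(N)-\eta_e|+\chi\sum_{i>N}q^{-i}+\tfrac12q^{-j}\le\frac2\chi .$$
For $j\le N$, the second bound in (8) gives $|\zeta_e(j)|\le\beta:=\sqrt{2N}\chi$. Therefore $\|\hat x(N)\|_\infty\le\frac65(\beta+2)$ and $\|x^\eta\|_\infty\le\frac65(\beta+1)$, and these two bounds sum to at most $4\beta$. Now iterate
$$\hat x(j)-x^\eta=M(\hat x(j-1)-x^\eta)+\xi(j)-\eta$$
from $j=N+1$ to $j=2N$. This gives
$$\|\hat x(2N)-x^\eta\|_\infty\le4\beta(2q)^{-N}+\frac65\cdot\frac2\chi\le\frac6\chi .\qquad\blacksquare$$

### D. Proof of Lemma 5

Put $\alpha=1/(4qb)$. Set $M_{ef}=\alpha U_{ef}$ if $f$ immediately precedes $e$ on some path of the routing, and $M_{ef}=0$ otherwise. The $U_{ef}$ are independent and uniform on $[-1,1]$. Then $\|M\|_\infty\le1/(4q)\le1/12$, so $F=(I-M)^{-1}$ satisfies $\|F-I\|_\infty\le1/11$.

*A determinant bound.* Fix $v\ne r$. Let $\mathcal P$ be the set of arcs on its $k$ paths, and let $\mathcal I$ and $\mathcal O$ be the sets of their first and last arcs. Jacobi's identity for complementary minors gives
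$$\det F[\mathcal O,\mathcal I]=\pm\frac{\det(I-M)[\mathcal I^c,\mathcal O^c]}{\det(I-M)},\qquad \det F[\mathcal P,\mathcal P]=\frac{\det(I-M)[\mathcal P^c,\mathcal P^c]}{\det(I-M)} .$$

There are $l=|\mathcal P|-k\le kh$ variables $U_{ef}$ for which $f,e$ are consecutive on one of these $k$ paths. Condition on all the other variables. The $l$ variables occupy distinct rows and distinct columns of $(I-M)[\mathcal I^c,\mathcal O^c]$. Deleting those rows and columns leaves $(I-M)[\mathcal P^c,\mathcal P^c]$, which is invertible and involves none of them. It follows that
$$\det F[\mathcal O,\mathcal I]=\pm\alpha^l\,\psi\,\det F[\mathcal P,\mathcal P],$$
where $\psi$ is a polynomial in the $l$ variables, affine in each, in which their product has coefficient one.

Every eigenvalue of $F[\mathcal P,\mathcal P]$ lies within $1/11$ of $1$. So $|\det F[\mathcal P,\mathcal P]|\ge(10/11)^{kh}$. For $U$ uniform on $[-1,1]$ and any real $y$, we have $\mathbb E|U+y|^{-1/2}\le2$. Integrating out one variable at a time gives $\mathbb E|\psi|^{-1/2}\le2^l$. Therefore
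$$\mathbb E\,|\det F[\mathcal O,\mathcal I]|^{-1/2}\le(5/\alpha)^{kh/2}=(20qb)^{kh/2}.$$
By Markov's inequality and a union bound over the $n-1$ nodes, we can fix $M$ so that
$$|\det F[\mathcal O,\mathcal I]|\ge n^{-2}(20qb)^{-kh}\qquad\text{for every }v\ne r. \tag{10}$$

*Singular values.* All singular values of $F[\mathcal O,\mathcal I]$ are at most $2n$. If the $m$-th largest is some $\lambda'<1$, then the determinant is at most $(\lambda')^{k/2}(2n)^k$ in absolute value. By (10), the $m$-th largest singular value is therefore at least
$$\lambda=\big(2n^3(20qb)^h\big)^{-2}.$$
Let $\mathcal W_r\supseteq\mathcal I$ be the set of wires leaving $r$. Adding columns does not decrease singular values. So the singular value decomposition gives an $m\times k$ matrix $K_v'$, of operator norm at most $1/\lambda$, such that $K_v'F[\mathcal O,\mathcal W_r]$ has orthonormal rows. Extend $K_v'$ by zero to all wires.

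*A common input matrix.* Give $J$ independent standard Gaussian entries in the rows $\mathcal W_r$, and zeros elsewhere. Each $G_v=K_v'FJ$ is then an $m\times m$ standard Gaussian matrix. The norm of a row of $G_v^{-1}$ is the reciprocal of the distance from one column of $G_v$ to the span of the others. That distance is distributed as $|N(0,1)|$, so the norm exceeds $n^3$ with probability at most $n^{-3}$.

With probability greater than $1/2$, no row of any $G_v^{-1}$ has norm above $n^3$. With probability at least $3/4$, no entry of $J$ exceeds $2n$ in absolute value. Fix $J$ with both properties, and put $K_v=G_v^{-1}K_v'$. Then $K_vFJ=I_m$, and the entries of $K_v$ are at most $n^3/\lambda=\Gamma$ in absolute value. ∎

### E. Proof of Lemma 6

#### 1) General graphs

This part also follows from Theorem 1 of Bilò et al. [21]. We give a direct proof.

Fix a root $r$, number the arcs, and give the $i$-th arc weight $1+2^{-i}$. Distinct sets of arcs then have distinct weights. For $v\ne r$, consider the sets of arcs whose out-degree minus in-degree is $k$ at $r$, is $-k$ at $v$, and is zero elsewhere. Let $\Phi_v$ be the one of least weight. It has at most $kD_k$ arcs and no directed cycle. So it splits into $k$ simple paths from $r$ to $v$, and exactly $k$ of its arcs enter $v$.

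For distinct $u,v\ne r$, form a directed multigraph from the arcs of $\Phi_u\setminus\Phi_v$ and the reversals of the arcs of $\Phi_v\setminus\Phi_u$. It is a flow of value $k$ from $v$ to $u$. Suppose that it had a directed cycle. Exchanging the arcs of that cycle between $\Phi_u$ and $\Phi_v$ would give two different feasible sets with the same total weight. This contradicts the uniqueness of the minimizers.

The multigraph is therefore a union of simple paths from $v$ to $u$, and none of its arcs enters $v$. So every arc of $\Phi_u$ that enters $v$ belongs to $\Phi_v$. In the union of all the paths, at most $k$ arcs enter any node, which gives $b=k$.

#### 2) Random geometric graph

Let $k+1$ be the smallest number of nodes in a cell. Choose a root $r$. In every cell, label $k$ nodes other than $r$ as relays $1,\dots,k$. Fix a shortest-path tree of the grid of cells, rooted at the cell of $r$.

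If $v$ lies outside the root cell, its $i$-th path starts at $r$. It visits relay $i$ of each cell on the tree path from the root cell to the parent of the cell of $v$, and then moves to $v$. If $v\ne r$ lies in the root cell, its $i$-th path goes from $r$ to relay $i$ of a fixed adjacent cell, and then to $v$.

The $k$ paths to $v$ are internally disjoint and have length at most $2p$. A path that passes through a relay enters it either from $r$ or from the relay with the same label in the parent cell. Hence we may take $b=2$. ∎

### F. Proof of part (a) of Theorem 1

By (4), the epoch of length $2^i$ has mean-squared error at most $\exp(-\gamma2^i)$ for all large $i$, where $\gamma>0$ depends on $G$ and $\rho$. The squared errors of the successive outputs of a node thus have a finite expected sum. They tend to zero almost surely. ∎

## V. Proofs of the optimality results

### A. A cut that moves with time

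For a labeling $\phi:V\to\mathbb Z$, define
$$\operatorname{cost}(\phi)=\sum_{\{w,w'\}\in E}\big(|\phi(w)-\phi(w')|-1\big)_+ .$$

**Lemma 7.** *Let $\phi:V\to\{0,\dots,T+1\}$ vanish on a nonempty set $S$, and let $\phi(v)=T+1$. Let the data equal $U$ on $S$ and $0$ elsewhere, with $U$ uniform on $[0,1]$. Then every algorithm satisfies*
$$\mathbb E\big(\theta_v(T)-\bar\theta\big)^2\ge\frac{(|S|/n)^2}{2\pi e}\,e^{-2C\operatorname{cost}(\phi)} .$$

*Proof.* Call the transmission from $w$ to $w'$ in round $t$ *crossing* if $\phi(w)<t<\phi(w')$. There are $l=\operatorname{cost}(\phi)$ such transmissions. Let $Y_1,\dots,Y_l$ be their outputs in time order. Let $\Omega$ consist of the algorithm's randomness and the noise on all other transmissions.

We claim that if $t<\phi(w')$, then everything $w'$ knows after round $t$ is a function of $\Omega$ and the $Y_i$. For $t=0$ this holds because $w'\notin S$. A non-crossing transmission into $w'$ in round $t$ comes from a node $w$ with $t-1<\phi(w)$, so the claim follows by induction. In particular, it applies to $\theta_v(T)$.

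The input of the $i$-th crossing transmission is a function of $U$, $\Omega$ and $Y_1,\dots,Y_{i-1}$. Also $\mathbb EY_i^2\le P+\sigma^2$. The chain rule and the Gaussian maximum-entropy bound give
$$I(U;\theta_v(T))\le I(U;Y_1,\dots,Y_l\mid\Omega)\le lC .$$
Since $U$ has differential entropy zero, any estimate of $U$ from $\theta_v(T)$ has mean-squared error at least $e^{-2lC}/(2\pi e)$. Finally, $\bar\theta=|S|U/n$. ∎

### B. Proof of Theorem 2

Let $\ell_j(u,v)$ be the least total length of $j$ edge-disjoint paths from $u$ to $v$. We use the theorem of Ford and Fulkerson [22] on flows over time, in the following form. For distinct $u,v$ and an integer $\tau\ge1$,
$$\min_\phi\operatorname{cost}(\phi)=\max_{j\ge0}\big(j\tau-\ell_j(u,v)\big), \tag{11}$$
where $\phi$ ranges over the maps $V\to\{0,\dots,\tau\}$ with $\phi(u)=0$ and $\phi(v)=\tau$. This is linear programming duality for minimum-cost flow with unit capacities and unit costs.

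Suppose that $\mathrm{MSE}(T)\le\delta$. Then $T\ge1$, by Lemma 7 with $T=0$ and $S=V\setminus\{v\}$. Put $\tau=2T+2$, fix any two nodes $u,v$, and let $\phi$ attain the minimum in (11).

If at least half of the nodes have $\phi\le T+1$, apply Lemma 7 to this set, the labeling $(\phi-T-1)_+$, and the node $v$. Otherwise, apply it to the complementary set, the labeling $(T+1-\phi)_+$, and the node $u$. Neither labeling costs more than $\phi$. In both cases,
$$\delta\ge\frac{e^{-2C\operatorname{cost}(\phi)}}{8\pi e}.$$
Since $\delta\le10^{-4}$, we have $\log(8\pi e)\le L/2$. Hence $\operatorname{cost}(\phi)\ge L/(4C)$.

By (11), there are $j\ge L/(4C\tau)$ edge-disjoint paths from $u$ to $v$ with total length less than $j\tau$. At least half of them have length at most $2\tau$. The pair $u,v$ was arbitrary, so $D_k\le2\tau$ for $k=\lceil L/(8C\tau)\rceil$. Therefore
$$Q\le2\tau+8\tau=20(T+1)\le40T .\qquad\blacksquare$$

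### C. Proof of Corollary 3

(a) Let $k$ attain the minimum defining $Q$. Then $k\le\Delta$. Also $n\le(2\Delta)^D$, so $\log n\le D_k\log(2\Delta)$. Apply Theorem 1(b)(ii) and Theorem 2. If $\rho\ge\Delta$, then $\log(2\Delta)\le4C$.

(b) Replace this $k$ by $k'=\min\{k,\lceil L/C\rceil\}$. Then $D_{k'}+L/(k'C)\le2Q$. Since $C>1/3$, we have $\log(2k')\le c_0\log L$. Moreover, $\log n\le D\le Q$. Apply Theorem 1(b)(ii) with $k'$.

(c) The upper bounds are parts (i) and (iii) of Theorem 1(b). The lower bounds follow from Theorem 2, because $Q\ge D+L/(\Delta C)$.

For the node-averaged error, note that each of the three graphs contains sets $S,S'$ of size $\Omega(n)$ at distance $\Omega(D)$. Use the data of Lemma 7 for this set $S$. If $T<\operatorname{dist}(S,S')$, the labeling $\min\{\operatorname{dist}(S,\cdot),T+1\}$ has cost zero. Every node of $S'$ then has error $\Omega(1)$. For any $T$ and any $v\in S'$, the labeling that equals $T+1$ at $v$ and zero elsewhere has cost at most $T\Delta$. So the node-averaged error is $\Omega(e^{-2CT\Delta})$. For small $\delta$, these two facts force $T=\Omega(D+L/(\Delta C))$. ∎

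## VI. Discussion

The time needed to average over Gaussian links is governed by the wide diameters of the graph. We determined it up to universal constants on every graph when $\rho\ge\Delta$. For the three families studied in [1], we determined it up to constants for all $\rho\ge1$.

For arbitrary graphs at a fixed signal-to-noise ratio, a gap remains. It comes from the terms $D_k\log(2k)$ and $\log n$ in Theorem 1(b)(ii), and we do not know whether either is necessary. We have not optimized the constants, which are large. It also remains open whether the same bounds can be reached with efficient decoding, with a peak-power constraint, or without knowledge of the graph.
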